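# Exact minimax constants for the mean of the squared functions in a rough nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of $Q=n^{-1}\sum f(x_i)^2$, the numerator of the signal to noise ratio, on an equally spaced design or lattice. The function $f$ is bounded and changes by at most a known amount $\delta\to0$ between adjacent points. The errors are i.i.d. from an unknown law with a known bound on the fourth moment.

For $\delta\gg n^{-1/4}$, the least maximal mean squared error is asymptotically $\delta^4/4$ among the estimators of Park (2009) with arbitrary nonrandom weights, and $\delta^4/16$ among all quadratic estimators. Among all estimators it remains $\delta^4/16$ while $\delta\ll n^{-1/8}$, has a smaller constant once $\delta\gg n^{-1/8}$, and is $\delta^4/64$ for $\delta\gg n^{-1/12}$. In one dimension the exponent $1/12$ is sharp. In particular, the known minimax rate $n^{-4\beta}$ for the error variance on a Hölder ball of radius $L$ has exact constant $L^4/64$ for $\beta<1/12$, and this fails for $1/12<\beta<1/4$.

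*Keywords:* Cumulant, difference-based estimator, error variance, exact constant, minimax lower bound, SNR.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+W_i=f_i+W_i,\qquad x_i=i/N,\quad i\in\{1,\dots,N\}^d. \tag{1.1}$$

Here $d$ is fixed, $n=N^d$, and the errors are i.i.d. with mean zero and unknown variance $\sigma^2$. For $d=1$, Park (2009) estimated $Q=n^{-1}\sum f_i^2$ by regressing difference statistics on the squared lag, following Rice (1984) and Tong and Wang (2005). Park's simulations show that bias dominates when $f$ oscillates quickly relative to the spacing. That paper leaves open the best weights and bandwidth, in one and several dimensions. We determine how much can be gained in the bias-dominated case, by changing the weights and by any method at all.

The rates for this case are known. For a Hölder mean of order $\beta<1/4$ and $d=1$, the minimax mean squared error for $\sigma^2$ has order $n^{-4\beta}$ (Wang et al., 2008). On lattices with $d>4\beta$ it has order $n^{-4\beta/d}$ (Cai et al., 2009; Shen et al., 2020). Difference-based estimators attain these rates. Recent work concerns rates under random design (Aronow and Lopatto, 2026; Dobriban et al., 2026).

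To our knowledge, no exact constant has been found for the fixed-design rates. We find such constants, and show that they change at thresholds where the rate does not change.

Two earlier ideas are used. Wang et al. (2008) obtained their lower bound by making a random mean imitate the moments of noise. Kotekal (2024) used higher cumulants to estimate a Gaussian variance under bounded means. Since our error law is unknown, we must work with joint cumulants of neighbouring observations and with dependent priors.

Section 2 defines the estimators and Section 3 states the minimax results. Section 4 compares the constants and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. The risk for the mean of the squared functions

Fix $A,M>0$, and call $i,j$ adjacent if $\|i-j\|_1=1$. For an estimator $T$, let $R(T)$ be the supremum of $E(T-Q)^2$ over all models (1.1) with

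$$|f_i|\le A,\qquad |f_i-f_j|\le\delta\ \text{ for adjacent } i,j,\qquad EW_i^4\le M.$$

Let $R_n=\inf_TR(T)$. Estimators may depend on $M$ and on $\delta=\delta_n$. Throughout, $\delta\to0$.

These vectors $(f_i)$ are exactly the restrictions of functions bounded by $A$ that are Lipschitz in each variable with constant $N\delta$. We write $i+k$ for the point $k$ steps from $i$ along the first coordinate.

### 2.1. Lag estimators and quadratic estimators

Park's lag-$k$ statistic is

$$Q_k=\frac1n\sum_iY_i^2-\frac12\operatorname{ave}_i\,(Y_{i+k}-Y_i)^2,$$

where the average is over the available pairs. Any linear combination of the $Q_k$ with nonrandom weights is quadratic in the data and unbiased at $f=0$.

**Theorem 2.1** For all large $n$ the following hold.

1. Every polynomial $T$ of degree at most two in the data satisfies $R(T)\ge\delta^4/16$. If $T$ is also unbiased at $f=0$ for every admissible error law, then $R(T)\ge\delta^4/4$.
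2. $R(Q_1)\le\delta^4/4+O(1/n)$ and $R(Q_1+\delta^2/4)\le\delta^4/16+O(1/n)$.

Thus, when $n\delta^4\to\infty$, no nonrandom choice of weights and bandwidth improves asymptotically on the maximal risk of lag one.

### 2.2. A cumulant correction of the lag-one estimator

Let $\mathcal M$ be the set of laws of a pair $(a,b)\in[-1,1]^2$ with equal marginals. The pair represents two successive increments of $f/\delta$, and

$$B(\nu)=\tfrac12\int a^2\,d\nu$$

represents the downward bias of $Q_1$ in units of $\delta^2$.

Let $C_k(\nu)$ be the $k$th cumulant of $sa+tb$, a form of degree $k$ in $(s,t)$. Adding the increments of i.i.d. noise changes it by a multiple of

$$v_k(s,t)=(-s)^k+(s-t)^k+t^k.$$

So the class $I_k(\nu)$ of $C_k(\nu)$ modulo multiples of $v_k$ is unaffected by noise. We allow complex coefficients and fix a norm on each quotient space.

To estimate $I_k$, take $h=M^{-1/4}/30$ and $\Gamma=h\{-6,\dots,6\}^2$. On $\Gamma$ put

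$$\hat\varphi(s,t)=\operatorname{ave}_i\exp\{\mathrm is(Y_{i+1}-Y_i)+\mathrm it(Y_{i+2}-Y_{i+1})\}.$$

By Lemma A.1 there are linear maps $\Pi_1,\dots,\Pi_6$ on $\mathbb C^\Gamma$ with two properties:

- $\Pi_k$ annihilates every function of the form $g(-s)+g(s-t)+g(t)$.
- $\Pi_k$ sends a polynomial of degree at most six to its part of degree $k$, modulo $v_k$.

Using the principal logarithm, set $\hat I_k=k!\,(\mathrm i\delta)^{-k}\,\Pi_k\log\hat\varphi$. For $r\in\{4,6\}$ let

$$\hat{\mathcal M}_r=\{\nu\in\mathcal M:\ \|I_k(\nu)-\hat I_k\|\le\varepsilon_n\text{ for }k\le r\},\qquad \varepsilon_n=(\delta+N^{-1}+n^{-1/2}\delta^{-r})^{1/2}.$$

Let $\hat B_r$ be the midpoint of the least and greatest values of $B$ on this set. If the set is empty or undefined, put $\hat B_r=1/4$. Our estimator is

$$\tilde Q_r=Q_1+\delta^2\hat B_r.$$

## 3. Asymptotic results

**Theorem 3.1** Under the assumptions of Section 2, the following hold.

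1. If $n\delta^4\to\infty$ and $n\delta^8\to0$, then $R_n\sim R(Q_1+\delta^2/4)\sim\delta^4/16$.
2. If $n\delta^8\to\infty$, then $\limsup R(\tilde Q_4)/\delta^4<1/16$.
3. If $n\delta^{12}\to\infty$, then $R_n\sim R(\tilde Q_6)\sim\delta^4/64$.
4. If $d=1$ and $n\delta^{12}\to0$, then $\liminf R_n/\delta^4>1/64$.

The two constants come from two signals. Independent values $\pm\delta/2$ have power $\delta^2/4$ and can never be separated from noise. Independent values $\pm\delta$ alternating with zeros have power $\delta^2/2$, and their moments agree with those of noise up to order three.

Part 3 rests on the fact that cumulants up to order six, for three consecutive observations, leave an ambiguity of only $\delta^2/4$. Part 4 rests on the fact that for $d=1$ order five leaves more, even if all joint cumulants are used.

**Corollary 3.1** Fix $L>0$ and keep the bounds $A$ and $M$. The following hold for the minimax mean squared error $R_n^*$ of either $Q$ or $\sigma^2$.

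1. Let $d=1$ and $|f(x)-f(y)|\le L|x-y|^\beta$. For $0<\beta<1/12$,
$$R_n^*\sim L^4n^{-4\beta}/64.$$
For $1/12<\beta<1/4$, we have $\liminf n^{4\beta}R_n^*>L^4/64$.
2. Let $f$ be Lipschitz with constant $L$ in each of $d$ variables. Then $R_n^*\sim L^4n^{-4/d}/16$ for $d=5,6,7$, and $R_n^*\sim L^4n^{-4/d}/64$ for $d\ge13$.

## 4. A numerical comparison

Table 4.1 collects the constants from Theorems 2.1 and 3.1. No simulation is involved. The last entry of the middle row bounds both the lower and the upper limit.

**Table 4.1** Least maximal MSE divided by $\delta^4$, as $n\to\infty$

| Range of $\delta$ | Dimension if $\delta=L/N$ | Weighted lag estimators | Quadratic estimators | All estimators |
|---|---|---|---|---|
| $n^{-1/4}\ll\delta\ll n^{-1/8}$ | 5, 6, 7 | 1/4 | 1/16 | 1/16 |
| $n^{-1/8}\ll\delta\ll n^{-1/12}$ | 9, 10, 11 | 1/4 | 1/16 | in $[1/64,1/16)$; above $1/64$ if $d=1$ |
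| $n^{-1/12}\ll\delta\ll1$ | 13 or more | 1/4 | 1/16 | 1/64 |

## 5. Discussion

In the first range of Table 4.1, the best estimator of Park's form can be improved by a factor of exactly 4. In the last range the factor is exactly 16, and reaching it requires a nonquadratic estimator. These statements concern rough signals or high dimensions. For a fixed smooth univariate $f$, Park's estimator already has risk $O(1/n)$.

We have not determined the constant in the middle range or at the thresholds, and sharpness of $1/12$ is proved only for $d=1$. The lower bounds use the freedom of the error law and make no claim for errors known to be normal. The estimator $\tilde Q_6$ is designed to attain the constant, and its finite-sample behaviour remains to be studied.

## APPENDIX

### *Proofs*

Below, the $\xi_i$ are independent symmetric signs. The $Z_i$ are independent centred logistic variables scaled so that $EZ_i^4<M$. For bounded centred i.i.d. $V_i$ independent of $Z$, the errors $Z_i+\delta V_i$ are therefore admissible for large $n$.

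*Quadratic estimators.* Choose one of the two parity classes of the lattice at random. Put $f_i=\delta\xi_i$ on it and $f_i=0$ elsewhere, with errors $Z_i$. Under this prior $EQ=\delta^2/2$.

The data have the same mean and covariance as under $f=0$ with errors $Z_i+\delta\xi_i/\sqrt2$, where $Q=0$. A quadratic $T$ has the same expectation in both cases. Its absolute mean error is thus at least $\delta^2/4$ in one of them. If $T$ is unbiased at $f=0$, its absolute mean error under the prior is $\delta^2/2$.

Conversely, $0\le Q-EQ_1\le\delta^2/2$. Also $\operatorname{var}Q_1=O(1/n)$, since $Q_1$ is made of averages of finitely dependent terms with bounded variances. This proves Theorem 2.1. □

*Removal of the noise.* The next lemma shows that the two requirements on $\Pi_k$ agree wherever both apply. Hence $\Pi_k$ exists by linear extension.

**Lemma A.1** If a polynomial $p$ of degree at most six equals $g(-s)+g(s-t)+g(t)$ on $\Gamma$ for some function $g$, then $p$ lies in the span of $1,v_2,\dots,v_6$.

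*Proof.* For $s\in h\{-6,\dots,5\}$,

$$p(s+h,h)-p(s+h,0)-p(s,h)+p(s,0)=2g(s)-g(s+h)-g(s-h).$$

The left side is a polynomial of degree at most four. So $g$ agrees on $h\{-6,\dots,6\}$ with a polynomial of degree at most six. With that polynomial in place of $g$, the assumed identity holds on $h\{0,\dots,6\}^2$, and hence identically. □

*The remaining ambiguity.* The set $\mathcal M$ is weakly compact, and $B$ and $I_k$ are continuous on it. Define

$$c_r=\max\{B(\nu)-B(\nu'):\ \nu,\nu'\in\mathcal M,\ I_k(\nu)=I_k(\nu')\text{ for }k\le r\}.$$

**Lemma A.2** We have $c_4<1/2$ and $c_6\le1/4$.

*Proof.* Suppose $c_4=1/2$. Then for a maximizing pair, $\nu'$ is the point mass at zero and $|a|=|b|=1$ under $\nu$. Since $v_k(1,1)=v_k(1,0)$, the variables $a+b$ and $a$ have the same first four moments under $\nu$. So $a+b$ has second and fourth moments equal to one. This contradicts $(a+b)^4=4(a+b)^2$.

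Now suppose $c_6>1/4$. For a maximizing pair write $C_k(\nu)=C_k(\nu')+\kappa_kv_k$ for $k\le6$. The means agree because $v_1=0$, so $\kappa_2=c_6$. Rescale both laws by $(4\kappa_2)^{-1/2}<1$. We may then assume that $\kappa_2=B(\nu)-B(\nu')=1/4$ and that $|a|<1$ under $\nu$.

Let $\rho$ be the law of $\frac12(\xi_2-\xi_1,\xi_3-\xi_2)$. It has mass $1/4$ at zero and mass $1/8$ at each of $\pm(1,0),\pm(0,1),\pm(1,-1)$. Each $C_k(\rho)$ is a multiple of $v_k$, and $C_2(\rho)=v_2/4$. Hence

$$C_k(\nu)=C_k(\nu'*\rho)+\lambda_kv_k\qquad(k\le6)$$

with real $\lambda_k$ and $\lambda_1=\lambda_2=0$.

Write $\bar p=p*\rho$ and $D_k=v_k(\partial_a,\partial_b)/k!$, and let $E$ denote expectation under $\nu'$. Exponentiating the cumulant series gives, for every polynomial $p$ of degree at most six,

$$\int p\,d\nu=E\Big[\Big(1+\sum_{k=3}^6\lambda_kD_k+\tfrac12\lambda_3^2D_3^2\Big)\bar p\Big]. \tag{A.1}$$

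First take $p=a^2(1-a^2)$, which is nonnegative on the square. Then $\bar p=-2a^2-a^4$, $D_3\bar p=0$ and $D_4\bar p=-2$. Since $a^2\ge a^4$, (A.1) gives

$$\lambda_4\le-\tfrac32Ea^4. \tag{A.2}$$

Next take

$$p=2(a^3+b^3-a-b)^2+a^4(1-a^2)+b^4(1-b^2)+10(1-a^2)(1-b^2)(a+b)^2.$$

Every term is nonnegative on the square. The second has positive $\nu$-integral, because $|a|<1$ and $B(\nu)\ge1/4$. Thus $\int p\,d\nu>0$. We show that the right side of (A.1) is at most zero.

Averaging over the seven atoms of $\rho$ gives

$$\begin{aligned}\bar p={}&a^6+b^6+10(a^4b^2+a^2b^4)+24a^3b^3\\&-\tfrac12(a^4+b^4)-8(a^3b+ab^3)-14a^2b^2-\tfrac{19}2(a^2+b^2)-14ab.\end{aligned}$$

With $u=a^2+b^2$, $w=ab$ and $z=(a+b)^2$, this reads

$$\bar p=zJ+2w^3+w^2-\tfrac52u,\qquad J=(u-w)^2-\tfrac12u+10w^2-7w-7.$$

On the square, $2|w|\le u\le1+w^2$. There are two cases.

- If $w\ge0$, then $0\le u-w\le1$ and $J\le-3$. So $\bar p\le3w-5w\le0$.
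- If $w=-y<0$, then $z\le(1-y)^2$ and $0\le u-w\le1+2y$. So $J\le14y^2+11y-6\le19y^2$. Since $y(1-y)^2\le4/27$, we get $zJ\le3y$ and $\bar p\le3y+y-5y\le0$.

Thus $\bar p\le0$ on the square. Differentiation gives

$$D_3\bar p=96ab(a-b)+40(a^3-b^3)-4(a-b),\qquad D_3^2\bar p=-192,$$

$$D_4\bar p=10u+28z\ge33z,\qquad D_6\bar p=0.$$

Also $D_5\bar p$ is linear and antisymmetric in $(a,b)$, so it has mean zero because the marginals are equal.

Put $\mu=E[ab(a-b)]$. Equal marginals give $\mu=E[(a^2-b^2)(a+b)]$, so $\mu^2\le2\,Ea^4\,Ez$ by the Cauchy–Schwarz inequality. Now (A.1) and (A.2) yield

$$\int p\,d\nu\le96\lambda_3\mu-96\lambda_3^2-\tfrac{99}2Ea^4\,Ez\le24\mu^2-\tfrac{99}2Ea^4\,Ez\le0.$$

This is a contradiction. □

*Asymptotic upper bounds.* Suppose $n\delta^r\to\infty$. Let $\nu_0$ be the empirical law of $(f_{i+1}-f_i,\ f_{i+2}-f_{i+1})/\delta$.

In each row of the lattice, append the pair consisting of its last and first scaled increments, and call the resulting empirical law $\nu_f$. Then $\nu_f\in\mathcal M$, its total variation distance from $\nu_0$ is $O(1/N)$, and $EQ_1=Q-\delta^2B(\nu_f)$.

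In terms of characteristic functions,

$$E\hat\varphi(s,t)=\varphi_{\nu_0}(\delta s,\delta t)\,\varphi_W(-s)\,\varphi_W(s-t)\,\varphi_W(t).$$

We have $|\varphi_W(x)-1|\le\sqrt M\,x^2/2$. So for large $n$ each of the four factors is within $1/10$ of one on $\Gamma$, and their principal logarithms add. Moreover $\operatorname{var}\hat\varphi=O(1/n)$ and

$$\log\varphi_{\nu_0}(\delta s,\delta t)=\sum_{k=1}^6\frac{(\mathrm i\delta)^k}{k!}C_k(\nu_0)+O(\delta^7).$$

Applying $\Pi_k$ for $k\le r$ gives, uniformly over the model,

$$\hat I_k-I_k(\nu_f)=O(\delta+N^{-1})+O_P(n^{-1/2}\delta^{-r})=o_P(\varepsilon_n).$$

Hence $\nu_f\in\hat{\mathcal M}_r$ with probability tending to one uniformly. By compactness, the values of $B$ on $\hat{\mathcal M}_r$ differ by at most $c_r+o(1)$, where the $o(1)$ is nonrandom. Since $\hat B_r$ is bounded and $\operatorname{var}Q_1=o(\delta^4)$,

$$\limsup R(\tilde Q_r)/\delta^4\le c_r^2/4.$$

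With Lemma A.2, this proves part 2 of Theorem 3.1 and the upper bound in part 3.

*Moment matching for dependent priors.* Call a field $(X_i)_{i\in\mathbb Z^d}$ *local* if $X_i=\Phi\big((\omega_{i+j})_{\|j\|_\infty\le q}\big)$, where $\Phi$ is bounded, $q$ is finite and the $\omega_i$ are i.i.d. These fields do not depend on $n$.

**Lemma A.3** Let $F,F'$ be local fields whose adjacent values differ by at most one. Let $V,V'$ be bounded centred i.i.d. fields independent of them. Suppose that $F+V$ and $F'+V'$ have the same joint moments of every order below $k$. If $n\delta^{2k}\to0$, then

$$\liminf R_n/\delta^4\ge c^2/4,\qquad c=EF_0^2-E(F'_0)^2.$$

If $F+V$ and $F'+V'$ have the same law, the condition $n\delta^{2k}\to0$ is unnecessary.

*Proof.* Let $\mathbb P$ be the law of the data under the prior $f=\delta F$ with errors $Z+\delta V$, and define $\mathbb P'$ likewise. Under the two priors, $Q/\delta^2$ converges in mean square to constants $m,m'$ with $m-m'=c$. For every real $x$ we have $(x-m)^2+(x-m')^2\ge c^2/2$. So it suffices to prove that the total variation distance between $\mathbb P$ and $\mathbb P'$ tends to zero.

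Let $g$ be the density of $Z_i$, and put $X=F+V$. For complex $\zeta$ define

$$\Lambda_\zeta(y)=E\prod_i(1+z_i),\qquad z_i=\frac{g(y_i-\zeta X_i)}{g(y_i)}-1.$$

Define $\Lambda'_\zeta$ from $F'+V'$ in the same way, so that $d\mathbb P/d\mathbb P'=\Lambda_\delta/\Lambda'_\delta$. The density $g$ is a rescaled $\cosh^{-2}$. Hence on a fixed disc about zero, $z_i$ is analytic in $\zeta$ and $|z_i|\le C|\zeta|$, uniformly in $y$.

Join two sites if their windows of $\omega$'s overlap, and let $\Delta\ge2$ bound the degree of this graph. Put $\Xi(S)=E\prod_{i\in S}(1+z_i)$. We claim that on a disc $|\zeta|\le\zeta_0$ independent of $n$ and $y$,

$$|\Xi(S)-\Xi(S\setminus i)|\le\tfrac12|\Xi(S\setminus i)|\qquad(i\in S). \tag{A.3}$$

We use induction on $|S|$, as for polymer models (Dobrushin, 1996). Expand the product and group the terms by the connected component $U$ containing $i$. This gives

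$$\Xi(S)-\Xi(S\setminus i)=\sum_UE\Big[\prod_{j\in U}z_j\Big]\,\Xi(S\setminus U^+),$$

where $U^+$ is $U$ together with its graph neighbours. By induction, $|\Xi(S\setminus U^+)|\le2^{(\Delta+1)|U|}|\Xi(S\setminus i)|$. At most $\Delta^{2l}$ connected sets of size $l$ contain $i$. Thus (A.3) holds if $C\zeta_0\Delta^22^{\Delta+1}\le1/3$.

It follows that $\Lambda_\zeta$ has no zeros on this disc. If $y$ and $\tilde y$ differ in one coordinate, then $|\Lambda_\zeta(y)/\Lambda_\zeta(\tilde y)|\le3$. Decreasing $\zeta_0$ if necessary, the same is true of $\Lambda'$. The analytic function

$$\frac{\Lambda_\zeta(y)\,\Lambda'_\zeta(\tilde y)}{\Lambda_\zeta(\tilde y)\,\Lambda'_\zeta(y)}-1$$

is therefore bounded by 10. It vanishes to order $k$ at zero because the moments match. By Schwarz's lemma its modulus at $\zeta=\delta$ is at most $10(\delta/\zeta_0)^k$.

So changing one observation changes $\log(d\mathbb P/d\mathbb P')$ by $O(\delta^k)$. Under $\mathbb P'$ the data are functions of $O(n)$ independent variables, each affecting boundedly many observations. The exponential moment bound for bounded differences (McDiarmid, 1989) gives

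$$0=\log E'\frac{d\mathbb P}{d\mathbb P'}\le E'\log\frac{d\mathbb P}{d\mathbb P'}+O(n\delta^{2k}).$$

The Kullback–Leibler divergence is thus $O(n\delta^{2k})$, and Pinsker's inequality finishes the proof. □

*The lower bound $1/64$.* Apply Lemma A.3 with $F=\xi/2$, $V=F'=0$, and $V'$ distributed as $\xi/2$. This completes part 3.

*The lower bound $1/16$.* Give the sites independent uniform labels, independent of $\xi$. Let $m(i)$ be the site with the smallest label in $i+[-q,q]^d$. Call $i$ *active* if $\|i-m(i)\|_1$ is even and $m(j)=m(i)$ for every $j$ adjacent to $i$.

Adjacent sites cannot both be active. The site $m(i)$ is uniform on its cube, and $P\{m(i)\ne m(j)\}=O(1/q)$ for adjacent $i,j$. So the probability $\pi$ of being active tends to $1/2$ as $q\to\infty$.

Put $F_i=\xi_i$ at active sites and $F_i=0$ elsewhere. Its joint moments up to order three equal those of $\sqrt\pi\,\xi$. Apply Lemma A.3 with $k=4$, $V=F'=0$ and $V'$ distributed as $\sqrt\pi\,\xi$. The bound is $\pi^2/4$. Letting $q\to\infty$ and using Theorem 2.1 proves part 1.

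*Sharpness of the exponent $1/12$.* Let $d=1$. We construct fields for Lemma A.3 with $k=6$ and $c>1/4$. All of them are symmetric under a global change of sign, so only the second and fourth joint cumulants need to be matched.

For a field $X$, write $C_k(X)$ for the $k$th cumulant of $\sum t_iX_i$, where $t$ is finitely supported. For a form $\Psi$ in finitely many $t_i$, write $[\Psi]$ for the sum of all its translates. Expansions in the small parameter $\eta$ are understood coefficientwise in $t$.

*Step 1: a perturbation that gains variance.* Let $\ell=1024$ and $\alpha=1/32$. On $\{\pm1\}^\ell$ define

$$\psi_\alpha=\operatorname{Im}\prod_{j=1}^\ell(1+\mathrm i\alpha\xi_j),\qquad \phi=\frac{8\psi_\alpha-\psi_{2\alpha}}{6\alpha}.$$

Then $\phi$ is odd and multilinear, and equals $\sum\xi_j$ plus terms of degree at least five. Also $|\phi|\le(8e^{1/2}+e^2)/(6\alpha)<128$. Put

$$K_{ij}=(1-|i-j|/\ell)_+,\qquad H_i=\frac1{2\ell}\sum_{x=i-\ell}^{i-1}\phi(\xi_{x+1},\dots,\xi_{x+\ell}).$$

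The linear part of $H_i$ is $\frac12\sum_jK_{ij}\xi_j$, and $|H_{i+1}-H_i|\le1/8$.

Independently for each $i$, let $\xi_i^*=-\xi_j$ with probability $\eta K_{ij}/2$ for each $j\ne i$, and let $\xi_i^*=\xi_i$ otherwise. Set $G_i=\xi_i^*/2+\eta H_i$. Then

$$|G_{i+1}-G_i|\le1+\eta/8,\qquad |G_i|\le1/2+64\eta. \tag{A.4}$$

Let $\theta_i=\tanh(t_i/2)$. Under exponential tilting by $\sum t_i\xi_i/2$, the signs are independent with means $\theta_i$. Replacing $\xi_i$ by $-\xi_j$ multiplies the moment generating function of $\xi/2$ by $1-\theta_i\theta_j$. So, through degree five in $t$, the derivative of $\log E\exp\sum t_iG_i$ at $\eta=0$ is

$$\frac12\sum_{i,j}K_{ij}t_i\theta_j-\frac12\sum_{i\ne j}K_{ij}\theta_i\theta_j=\frac12\sum_i\theta_i^2+\frac18\sum_{i,j}K_{ij}t_it_j-\frac18\sum_{i,j}K_{ij}(t_i-2\theta_i)(t_j-2\theta_j).$$

The last sum begins at degree six. The cumulants of $G$ are polynomials in $\eta$, and their range is bounded independently of $\eta$. Therefore

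$$C_2(G)=\frac{1+\eta}4[t_1^2]+\frac\eta{4\ell}[(t_1+\dots+t_\ell)^2]+O(\eta^2),$$

and, modulo multiples of $[t_1^4]$,

$$C_4(G)=\eta^2[\Psi]+O(\eta^3),$$

for a fixed quartic form $\Psi$ in variables $t_1,\dots,t_{\ell'}$.

*Step 2: making the fourth-order remainder a sum of fourth powers.* Select each interval of $\ell'$ sites independently with probability $\Theta\eta^2$. Let $F$ be zero on the selected intervals and equal to $G$ elsewhere. For small $\eta$, $F$ also satisfies (A.4).

This operation adds

$$\Theta\eta^2\sum_x\Big\{\prod_{j=1}^{\ell'}\operatorname{sech}(t_{x+j}/2)-1\Big\}+O(\eta^3)$$

to the cumulant generating function. Modulo $[t_1^4]$, it therefore replaces $\Psi$ by

$$\Psi^*=\Psi+\frac{3\Theta}{16}(t_1^2+\dots+t_{\ell'}^2)^2.$$

For a standard normal vector $\gamma$, the form $3|t|^4=E(\gamma\cdot t)^4$ is interior to the cone of sums of fourth powers of linear forms (a classical fact; see Reznick, 1992). Indeed, a nonzero linear functional that is nonnegative on this cone sends $(\gamma\cdot t)^4$ to a nonzero nonnegative polynomial in $\gamma$, which has positive mean. Fix $\Theta$ so large that $\Psi^*=\sum_j(g_j\cdot t)^4$ for finitely many vectors $g_j$.

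Choose $\ell''\ge\max(\ell,\ell')$, independent of $\eta$, to cover the ranges of $C_2(F)$ and $C_4(F)$. We can then write

$$C_2(F)=\Big(\frac14+\frac\eta8\Big)[t_1^2]+\eta[\Sigma_\eta],\qquad C_4(F)=\kappa_\eta[t_1^4]+\eta^2[\Psi_\eta]. \tag{A.5}$$

Here $\Sigma_\eta$ and $\Psi_\eta$ are forms in $t_1,\dots,t_{\ell''}$. As $\eta\to0$, we have $\Psi_\eta\to\Psi^*$ and

$$\Sigma_\eta\to\Sigma=\frac{(t_1+\dots+t_\ell)^2}{4\ell}+\frac{t_1^2+\dots+t_{\ell''}^2}{8\ell''},$$

which is positive definite.

*Step 3: the competing signal.* Let $\mathcal K$ be the convex set of pairs $(E(X\cdot t)^2,\ E(X\cdot t)^4)$, where $X\in\mathbb R^{\ell''}$ is symmetric and finitely supported.

The pair $(\Sigma,3\Sigma^2)$ is interior to $\mathcal K$, again because a nonzero nonnegative polynomial has positive mean under a nondegenerate normal law. Moving mass $\epsilon^4/2$ to each of the points $\pm g_j/\epsilon$ and letting $\epsilon\to0$ shows that $\overline{\mathcal K}+(0,\Psi^*)\subset\overline{\mathcal K}$. Hence $(\Sigma,3\Sigma^2+\Psi^*)$ is also interior to $\mathcal K$, and lies inside a simplex with vertices in $\mathcal K$.

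For small $\eta$ there is consequently a symmetric vector $X$, bounded uniformly in $\eta$, with second and fourth cumulant forms $\Sigma_\eta$ and $\Psi_\eta$. Take independent copies $X^{(x)}$, $x\in\mathbb Z$, and set

$$F'_i=\sqrt\eta\sum_{j=1}^{\ell''}X_j^{(i-j)}.$$

Then $|F'_i|=O(\sqrt\eta)$, $C_2(F')=\eta[\Sigma_\eta]$ and $C_4(F')=\eta^2[\Psi_\eta]$.

A symmetric three-point law of given positive variance can have any nonnegative fourth cumulant. So we can choose symmetric $V,V'$ such that the variance of $V'$ minus that of $V$ is $1/4+\eta/8$, and the corresponding difference of fourth cumulants is $\kappa_\eta$. By (A.5), $F+V$ and $F'+V'$ have equal joint moments through order five.

Divide all four fields by $1+\eta/8$. For a fixed small $\eta$, Lemma A.3 now applies with

$$c=\frac{1+\eta/2}{4(1+\eta/8)^2}>\frac14.$$

This proves part 4 and completes Theorem 3.1. □

*Hölder classes and the error variance.* Part 2 of Corollary 3.1 for $Q$ is Theorem 3.1 with $\delta=Ln^{-1/d}$.

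For part 1 take $\delta=Ln^{-\beta}$. The upper bound applies because the Hölder class satisfies the increment condition. For small $\eta$, the priors used for parts 3 and 4 of Theorem 3.1 have adjacent differences at most $\delta$ and satisfy $|f_i|\le2^{\beta-1}\delta$. Hence $|f_i-f_j|\le\delta|i-j|^\beta$ for all $i,j$.

The function $\min_i\{f_i+L|x-x_i|^\beta\}$, truncated to $[-A,A]$, extends these values to a member of the Hölder class. So both lower bounds apply.

Finally, $n^{-1}\sum Y_i^2$ estimates $Q+\sigma^2$ with mean squared error $O(1/n)$, which is $o(\delta^4)$ in every case of the corollary. The minimax risks for $Q$ and $\sigma^2$ are therefore asymptotically equal. □

## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, **100**, 126-136.
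- Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
- Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2*, **177**, 59-81.
- Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, **37**.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, Cambridge University Press, 148-188.
- Park, C. G. (2009). An estimator of the mean of the squared functions for a nonparametric regression. *Journal of the Korean Data & Information Science Society*, **20**.
- Reznick, B. (1992). Sums of even powers of real linear forms. *Memoirs of the American Mathematical Society*, **96**, no. 463.
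- Rice, J. A. (1984). Bandwidth choice for nonparametric regression. *Annals of Statistics*, **12**, 1215-1230.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, **48**, 3589-3618.
- Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika*, **92**, 821-830.
- Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646-664.
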